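# Exact Slack Variables for Multiaffine ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the alternating direction method of multipliers (ADMM) for multiaffine constraints requires a smooth final block that satisfies a range condition. Penalized slack variables supply such a block but change the solutions, and Gao, Goldfarb and Curtis suggested that this inexactness may be inherent to ADMM. We show that it is not. We treat any number of blocks, nonsmooth convex separable terms, and a smooth term that is multiaffine plus quadratic. We assume coercivity, Robinson's constraint qualification and a local error bound. For semialgebraic data, the last two hold for almost every right-hand side. We construct a multiaffine reformulation that keeps the original blocks, satisfies the range condition, and is exact for suitable fixed weights. From a feasible or nearly feasible start, unmodified ADMM on this reformulation, with any penalty $\rho>1$, finds an $\epsilon$-KKT point of the original problem in $O(\epsilon^{-2})$ iterations. For semialgebraic data the whole sequence converges to an exact KKT point, and it does so linearly for almost every linear perturbation of the objective and right-hand side. The proof rests on an exact merit function that is the sum of a smooth function and a separable convex function.

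## 1. Introduction

We consider the problem

$$
(P)\qquad \min_{x=(x_1,\dots,x_n)}\ \phi(x):=F(x)+\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad c(x)=0,
$$

where $F$ is smooth, the $f_i$ may be nonsmooth, and $c$ is *multiaffine*: it is affine in each block when the other blocks are fixed. An iteration of ADMM minimizes the augmented Lagrangian over the blocks in turn, and then adds $\rho$ times the constraint residual to the multiplier.

With three blocks, ADMM can diverge even on a linear system [6]. Nonconvex analyses such as [22] therefore require the last block to have a smooth objective, and require its range to contain the ranges of the other blocks. Gao, Goldfarb and Curtis [12] extended this theory to multiaffine constraints. Their framework was later developed for other nonlinear couplings [14] and for convergence rates [5]. In [13], the range condition is replaced by uniform surjectivity of the last block on a level set.

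Natural formulations of robust PCA, blind deconvolution and matrix factorization violate these conditions. The remedy in [12] is to write $c(x)=s$ and add a smooth penalty $g(s)$, minimized at $0$. A stationary point with $s=0$ then has multiplier $\nabla g(0)=0$, so every solution that needs a nonzero multiplier is lost. Exact penalties such as $\|s\|_1$ fall outside the theory. In [12, §4.2.3] it is suggested that this may be a limitation of ADMM itself, and not only of its analysis.

Most work on exact constraints changes the algorithm, by smoothing the primal iterates [23], altering the dual update [21], or letting the step sizes vanish [1]. The closest result for unmodified ADMM is due to Lin, Yang, Chen and Ma [16]. They prove fixed-penalty convergence and $O(\epsilon^{-2})$ complexity for two nonsmooth, prox-regular blocks with *linear* coupling, under an error bound called graph subtransversality.

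In this paper we show that smooth slack variables can be exact, for any number of blocks and for multiaffine coupling. We make the multiplier of $(P)$ and the subgradients of the $f_i$ into primal blocks. Then we introduce slacks for both the constraints and the stationarity equations. The remaining KKT condition, a subgradient inclusion, is enforced by a Fenchel–Young gap. This gap consists of separable convex terms and one bilinear term, so it fits the multiaffine format. At a KKT point all the slacks vanish, and so do the multipliers that ADMM attaches to them.

The main difficulty is to exclude spurious stationary points. Theorem 4.1 does so by bounding the KKT residual of $(P)$ linearly by the subgradients of the reformulated objective. It allows arbitrary $C^2$ constraints and nonunique multipliers. To our knowledge, it gives the first fixed-parameter guarantee of exact KKT points for unmodified ADMM on a formulation of $(P)$, when $(P)$ has arbitrarily many nonsmooth blocks, nonlinear coupling and no surjective block.

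Several ingredients have precedents.

- For smooth problems, minimizing an augmented Lagrangian with a squared stationarity residual jointly in the primal and dual variables is due to Di Pillo and Grippo [7]; see also [3]. Extensions to inequalities and semidefinite constraints [8, 10] place projections inside the merit function and use nondegeneracy conditions. They do not have the separable multiaffine form needed here.
- Eliminating our subgradient variable produces a regularized gap function in the sense of Fukushima [11].
- Our error bound assumption is adapted from [16]. So is the idea of applying monotonicity against a nearby feasible point of the subgradient graph.
- Generating proximal terms by extra constraints comes from [12, §4.2.6].

Our results concern a reformulation, and ADMM applied directly to $(P)$ may still diverge. Although any $\rho>1$ works, the reformulation has three weights whose thresholds depend on the problem and on the starting level.

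### 1.1. Organization of this paper

Section 2 defines the reformulation, and Section 3 gives examples. Section 4 states and discusses the assumptions and main results. Section 5 collects known facts. Section 6 proves exactness, and Section 7 proves the convergence and genericity results. Appendix A contains two deferred proofs.

### 1.2. Notation and Definitions

Norms are Euclidean for vectors and matrix variables, and operator norms for linear maps. We take $x\in\mathbb R^N$ and $c(x)\in\mathbb R^m$, and write $J(x)$ for the Jacobian of $c$. We put $f(x)=\sum_i f_i(x_i)$ and denote its convex conjugate by $f^*$. The indicator and normal cone of a convex set $D$ are $\iota_D$ and $N_D$. The symbol $\partial$ denotes general subgradients [20], and $u$ is *stationary* for a function $\Psi$ if $0\in\partial\Psi(u)$.

For $u=(x,y,\lambda)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^m$, define

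$$
\ell(x,\lambda)=F(x)+\langle\lambda,c(x)\rangle,\qquad e(u)=\nabla_x\ell(x,\lambda)+y,\qquad G(x,y)=f(x)+f^*(y)-\langle x,y\rangle .
$$

We call $u$ a *KKT triple* if $c(x)=0$, $e(u)=0$ and $y\in\partial f(x)$. In that case $(x,\lambda)$ is a *KKT pair*. The KKT pairs are the zeros of

$$
r(x,\lambda)=\|c(x)\|+\big\|x-\operatorname{prox}_f\big(x-\nabla_x\ell(x,\lambda)\big)\big\| ,
$$

and an $\epsilon$-KKT point is a pair with $r\le\epsilon$.

## 2. An Exact Multiaffine Reformulation

Given weights $\alpha,\eta,\Lambda>0$, let $D=[-\Lambda,\Lambda]^m$ and define the merit function

$$
\Phi(u)=\phi(x)+\langle\lambda,c(x)\rangle+G(x,y)+\frac{\eta}{2}\|c(x)\|^2+\frac{\alpha}{2}\|e(u)\|^2+\iota_D(\lambda). \tag{2.1}
$$

Thus $\Phi=\theta+T+\frac12\|A\|^2$, where

$$
\theta(u)=2f(x)+f^*(y)+\iota_D(\lambda),\qquad T(u)=\ell(x,\lambda)-\langle x,y\rangle,\qquad A(u)=\big(\sqrt\eta\,c(x),\ \sqrt\alpha\,e(u)\big).
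$$

Divide $u$ into blocks $u_1,\dots,u_q$, consisting of $x_1,\dots,x_n$, the corresponding $y_1,\dots,y_n$, and any partition of $\lambda$. The function $\theta$ is separable over these blocks. If $c$ is multiaffine and $F$ is multiaffine plus quadratic, then $A$ is multiaffine. Our reformulation is

$$
(R)\qquad \min_{u,s,z}\ \theta(u)+T(u)+\tfrac12\|s\|^2\quad\text{subject to}\quad A(u)-s=0,\quad u-z=0 .
$$

On the feasible set its objective equals $\Phi(u)$. The final block $(s,z)$ has a smooth objective and enters the constraints through $-I$, so the range condition of [12] holds. The augmented Lagrangian is

$$
\mathcal L=\theta(u)+T(u)+\tfrac12\|s\|^2+\langle w,A(u)-s\rangle+\tfrac\rho2\|A(u)-s\|^2+\langle w',u-z\rangle+\tfrac\rho2\|u-z\|^2 .
$$

**Algorithm 1 (ADMM for $(R)$).** Given $u^0$, set $z^0=u^0$, $s^0=w^0=A(u^0)$ and $w'^0=0$. For $k=0,1,2,\dots$:

1. Minimize $\mathcal L$ over $u_1,\dots,u_q$ in turn, obtaining $u^{k+1}$.
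2. Minimize $\mathcal L$ over $(s,z)$, obtaining $(s^{k+1},z^{k+1})$.
3. Set $w^{k+1}=w^k+\rho(A(u^{k+1})-s^{k+1})$ and $w'^{k+1}=w'^k+\rho(u^{k+1}-z^{k+1})$.

The $x_i$-subproblem minimizes $2f_i$ plus a quadratic. The $y_i$-subproblem is a proximal map of $f_i^*$, which Moreau's identity reduces to a proximal map of $f_i$. If $f_i=0$, then $y_i=0$ and that block disappears. If $f$ is a sum of functions of single coordinates, every subproblem can be made one-dimensional.

## 3. Examples of Applications

The statements below follow from Section 4, with the weights chosen as in Theorem 4.1.

### 3.1. Robust PCA

The factorized model of [12, §3.2] is

$$
\min\ \tfrac12(\|U\|^2+\|V\|^2)+\mu\|S\|_1\quad\text{subject to}\quad UV^T+S=B .
$$

Its merit function, on the set $\|Y\|_\infty\le\mu$, $\|\lambda\|_\infty\le\Lambda$, is

$$
\begin{aligned}
\Phi={}&\tfrac12(\|U\|^2+\|V\|^2)+2\mu\|S\|_1-\langle S,Y\rangle+\langle\lambda,UV^T+S-B\rangle+\tfrac\eta2\|UV^T+S-B\|^2\\
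&+\tfrac\alpha2\big(\|U+\lambda V\|^2+\|V+\lambda^TU\|^2+\|\lambda+Y\|^2\big).
\end{aligned}
$$

With scalar blocks, all subproblems have closed forms. Take any $U^0,V^0$, and put $S^0=B-U^0(V^0)^T$ and $Y^0=\lambda^0=0$. For almost every $B$, Algorithm 1 converges to an exact KKT point. The factors need not have full rank.

### 3.2. Blind Deconvolution

Consider minimizing $\|X\|_1$ subject to $K\ast X+\beta\mathbf 1=B$. This is (SBD0) of [12], and we add the normalizations $\|K\|\le1$ and $|\beta|\le1$. A feasible start takes $K$ to be a unit impulse, $X=B$ and $\beta=0$. For almost every $B$, Algorithm 1 converges to an exact KKT point.

### 3.3. Multiblock Problems with Linear Constraints

Let $c$ be affine, let $F$ be any quadratic, and let the $f_i$ be convex and piecewise linear-quadratic. Suppose that $0\in\operatorname{int}c(\operatorname{dom}f)$ and that the coercivity condition A1.2 below holds. Then Algorithm 1 converges linearly from a feasible start, for any number of blocks and with no genericity assumption.

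## 4. Main Results

### 4.1. Assumptions and Main Results

Fix a level $v\in\mathbb R$ such that some feasible point has $\phi(x)\le v$. Let $\Omega=\{x:c(x)=0,\ \phi(x)\le v+1\}$.

**Assumption 1.**

- **A1.1.** Each $f_i$ is proper, convex and lower semicontinuous. The maps $F$ and $c$ are $C^2$.
- **A1.2.** The function $\phi+\frac{\eta_0}{2}\|c\|^2$ is coercive for some $\eta_0\ge0$.
- **A1.3.** (Robinson's condition.) If $x\in\Omega$ and $-J(x)^T\lambda\in N_{\operatorname{dom}f}(x)$, then $\lambda=0$.
- **A1.4.** (Error bound.) For each KKT triple $(\bar x,\bar y,\bar\lambda)$ with $\bar x\in\Omega$, there is $\kappa>0$ with the following property. For every $(x,y)\in\operatorname{gph}\partial f$ near $(\bar x,\bar y)$, some $(\hat x,\hat y)\in\operatorname{gph}\partial f$ satisfies
$$c(\hat x)=0,\qquad \|x-\hat x\|+\|y-\hat y\|\le\kappa\|c(x)\| .$$

**Assumption 2.** The map $c$ is multiaffine, and $F$ is the sum of a multiaffine function and a quadratic.

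**Theorem 4.1.** *Suppose that Assumption 1 holds. Choose $\alpha$ sufficiently small, then $\Lambda$ sufficiently large, and then $\eta$ sufficiently large. Then $\Phi$ is coercive, and the following hold.*

*(a) There is a constant $C$ such that, whenever $\Phi(u)\le v$ and $g\in\partial\Phi(u)$, some $x'$ with $y\in\partial f(x')$ satisfies*
$$\|c(x)\|+\|e(u)\|+\|x'-x\|\le C\|g\| . \tag{4.1}$$
*In particular, $r(x,\lambda)\le2C\|g\|$.*

*(b) The stationary points of $\Phi$ with $\Phi(u)\le v$ are exactly the KKT triples with $\phi(x)\le v$. At these points $\Phi(u)=\phi(x)$.*

*(c) The minimum of $\Phi$ equals the optimal value $\phi^*$ of $(P)$. The minimizers of $\Phi$ are exactly the KKT triples of the global solutions of $(P)$.*

Theorem 4.1 does not use multiaffinity. It applies to any method that decreases a smooth-plus-separable function and drives its subgradients to zero. For ADMM it gives the following.

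**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold, and choose the weights as in Theorem 4.1. Let $\rho>1$ and $\Phi(u^0)\le v$. Then Algorithm 1 is well defined, its iterates are bounded, and*
$$\sum_{k\ge1}r(x^k,\lambda^k)^2\le C'\big(\Phi(u^0)-\phi^*\big),$$
*where $C'$ does not depend on $u^0$. Hence an $\epsilon$-KKT point of $(P)$ is found within $O(\epsilon^{-2})$ iterations. Moreover, $s^k\to0$, and every limit point of $\{u^k\}$ is a KKT triple with $\phi(x)\le\Phi(u^0)$.*

**Theorem 4.3.** *In the setting of Theorem 4.2, suppose that the $f_i$ are semialgebraic. Then $u^k$ converges to a KKT triple $u^*=(x^*,y^*,\lambda^*)$. The convergence is R-linear if, for some $\kappa'$ and all $(x,\lambda)$ near $(x^*,\lambda^*)$,*
$$\operatorname{dist}\big((x,\lambda),\{\text{KKT pairs}\}\big)\le\kappa'\,r(x,\lambda). \tag{4.2}$$

The next result shows that the regularity conditions are typical.

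**Theorem 4.4.** *Suppose that A1.1 and Assumption 2 hold, and that the $f_i$ are semialgebraic.*

*(a) For almost every $b\in\mathbb R^m$, the problem with $c$ replaced by $c-b$ satisfies A1.3 and A1.4 at every level $v$.*

*(b) For almost every $(a,b)$, the problem with $F$ replaced by $F-\langle a,\cdot\rangle$ and $c$ replaced by $c-b$ also satisfies (4.2) at every KKT pair.*

*(c) If $c$ is affine, $F$ is quadratic and $f$ is piecewise linear-quadratic, then A1.4 and (4.2) hold without perturbation.*

In particular, exact penalties such as $\mu\|\cdot\|_1$ can be handled, and they need no feasibility phase.

**Corollary 4.5.** *Let $F$, $f$ and $c$ be as in Theorem 4.4. Let $h$ be convex, Lipschitz and semialgebraic, and suppose that $\phi+h\circ c$ is coercive. Write $\min_x\,\phi(x)+h(c(x)-b)$ in the form $(P)$, using a new block $x_{n+1}=c(x)-b$. For almost every $b$ and every $x^0\in\operatorname{dom}f$, there are weights such that Algorithm 1, started as in (4.3) below with any $\rho>1$, converges to a point satisfying*
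$$0\in\nabla F(x^*)+\partial f(x^*)+J(x^*)^T\lambda^*,\qquad\lambda^*\in\partial h(c(x^*)-b).$$

### 4.2. Discussion of Assumptions

#### 4.2.1. The starting point

Given any feasible $x^0\in\operatorname{dom}f$, choose

$$
y^0\in\operatorname{dom}f^*,\qquad\lambda^0=0,\qquad v\ge\phi(x^0)+G(x^0,y^0)+\tfrac12\|e(u^0)\|^2 . \tag{4.3}
$$

Then $\Phi(u^0)\le v$ for all $\alpha\le1$ and all $\eta,\Lambda$. After increasing $v$, an infeasibility of order $\eta^{-1/2}$ is also allowed.

Some restriction on the start is necessary. For the example $\min\{x_1^2+x_2^2:x_1x_2=1\}$ of [12], the point $x=0$, $y=0$, $\lambda=\Lambda$ is stationary for $\Phi$. It lies above the level $v$ when $\eta$ is large.

#### 4.2.2. Assumptions A1.1 and A1.3

Weakly convex $f_i$ are covered, because a concave quadratic can be moved into $F$. Condition A1.3 involves all blocks jointly, and no single block has to be surjective. For affine $c$, it is equivalent to $0\in\operatorname{int}c(\operatorname{dom}f)$.

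#### 4.2.3. Assumption A1.4

The map $p\mapsto(\operatorname{prox}_fp,\ p-\operatorname{prox}_fp)$ is a bi-Lipschitz parametrization of $\operatorname{gph}\partial f$. Thus A1.4 says that, for $p$ near $\bar x+\bar y$ and some $\kappa$,

$$
\operatorname{dist}\big(p,\Gamma^{-1}(0)\big)\le\kappa\|\Gamma(p)\|,\qquad\text{where }\Gamma=c\circ\operatorname{prox}_f . \tag{4.4}
$$

As with two-block ADMM [16], no Hölder version of this condition suffices for our construction.

**Proposition 4.6.** *For each $\gamma\in(0,1)$, there is a one-dimensional convex problem that satisfies Assumption 2, A1.1–A1.3, and A1.4 with $\|c(x)\|^\gamma$ in place of $\|c(x)\|$, but for which $\min\Phi<\phi^*$ for every choice of weights.*

## 5. Preliminaries

### 5.1. Subgradients

We use the following facts from [20]. The gap $G$ is nonnegative, and

$$G(x,y)=0\iff y\in\partial f(x)\iff x\in\partial f^*(y).$$

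The graph of $\partial f$ is closed and monotone. If $\Psi=S+\vartheta$, with $S$ of class $C^1$ and $\vartheta$ proper, convex and lower semicontinuous, then $\partial\Psi=\nabla S+\partial\vartheta$. If also $\nabla S$ is $L$-Lipschitz on a convex set containing $u$ and $u'$, then

$$
\Psi(u')\ge\Psi(u)+\langle g,u'-u\rangle-\tfrac L2\|u'-u\|^2\qquad\text{for all }g\in\partial\Psi(u). \tag{5.1}
$$

### 5.2. Error Bounds

**Lemma 5.1.** *Let $\Gamma$ be a continuous map between Euclidean spaces. The bound $\operatorname{dist}(p,\Gamma^{-1}(b))\le\kappa\|\Gamma(p)-b\|$ holds near each point of $\Gamma^{-1}(b)$, with a local constant $\kappa$, in the following cases:*

*(a) for every $b$, if $\Gamma$ is piecewise affine* [19]*;*

*(b) for almost every $b$, if $\Gamma$ is semialgebraic* [15]*.*

### 5.3. K-Ł Functions

A proper, lower semicontinuous, semialgebraic function $\Psi$ has the Kurdyka–Łojasiewicz (K-Ł) property [4]. In particular, if $u^*$ is stationary, then no stationary $u$ near $u^*$ has $\Psi(u^*)<\Psi(u)<\Psi(u^*)+\epsilon$, for some $\epsilon>0$.

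**Lemma 5.2** ([2, Theorem 2.9]). *Let $\Psi$ be as above. Suppose that, for some $a_1,a_2>0$ and all $k$,*
$$\Psi(\zeta^k)-\Psi(\zeta^{k+1})\ge a_1\|\zeta^{k+1}-\zeta^k\|^2,\qquad\operatorname{dist}(0,\partial\Psi(\zeta^{k+1}))\le a_2\|\zeta^{k+1}-\zeta^k\| .$$
*If $\zeta^k\to\zeta^*$ and $\Psi(\zeta^k)\to\Psi(\zeta^*)$ along a subsequence, then the whole sequence converges to $\zeta^*$.*

## 6. General Properties of the Merit Function

This section uses only Assumption 1. Let

$$\mathcal X=\{x:\phi(x)+\tfrac{\eta_0}{2}\|c(x)\|^2\le v+1\}.$$

This set is compact, and its feasible points form $\Omega$. Write $H=\nabla^2_{xx}\ell(x,\lambda)$. The constants $\delta,K,K_1,K_2,L$ below depend only on $(P)$ and $v$, and not on the weights.

### 6.1. Bounds on the Level Set

**Lemma 6.1.** *There are $\delta,K>0$ such that, for all $x\in\mathcal X$ with $\|c(x)\|\le\delta$ and all $y,\lambda$,*
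$$\|\lambda\|\le K\big(1+\|J(x)^T\lambda+y\|+G(x,y)\big).$$

The proof is in Appendix A. The lemma shows that the KKT triples with $x\in\Omega$ form a bounded, and hence compact, set. Let $\mathcal K$ be its projection onto $(x,y)$. Taking a finite cover, we obtain an open set $\mathcal N\supseteq\mathcal K$ on which A1.4 holds with a single constant $\kappa$.

**Lemma 6.2.** *There is a constant $K_1$, bounding the multipliers of all KKT triples with $x\in\Omega$, with the following property. Let $\alpha\le1$ and $\Lambda>K_1/\sqrt\alpha$, and let $\eta$ be sufficiently large. Then $\Phi$ is coercive, and $\Phi(u)\le v$ implies*
$$x\in\mathcal X,\qquad\|c(x)\|\le\delta,\qquad\max\{\|e(u)\|,\|y\|,\|\lambda\|,\|H\|\}\le K_1/\sqrt\alpha .$$
*In particular, $\lambda$ lies in the interior of $D$.*

*Proof.* Take $\eta\ge\max\{m\Lambda^2,4\eta_0\}$. For $\lambda\in D$ we have

$$\langle\lambda,c\rangle\ge-\tfrac\eta4\|c\|^2-\|\lambda\|^2/\eta\ge-\tfrac\eta4\|c\|^2-1 .$$

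Therefore

$$
\Phi(u)+1\ge\Big(\phi(x)+\tfrac{\eta_0}{2}\|c(x)\|^2\Big)+\tfrac\eta8\|c(x)\|^2+G(x,y)+\tfrac\alpha2\|e(u)\|^2 .
$$

On any level set of $\Phi$, this bounds $x$ and $e$, and hence also $y=e-\nabla_x\ell$. So $\Phi$ is coercive.

If $\Phi(u)\le v$, then $x\in\mathcal X$. Each of the last three terms is at most $v+1-\min(\phi+\frac{\eta_0}2\|c\|^2)$, which does not depend on the weights. Hence $\|c(x)\|\le\delta$ for large $\eta$, while $G=O(1)$ and $\|e\|=O(\alpha^{-1/2})$. Since $J^T\lambda+y=e-\nabla F$, Lemma 6.1 gives $\|\lambda\|=O(\alpha^{-1/2})$. The same bound follows for $y$ and $H$. All the implied constants depend only on $(P)$ and $v$. ∎

### 6.2. Proof of Theorem 4.1

Let $L$ bound both $\|J\|$ and the Lipschitz constant of $J$ on a ball containing all points within distance $2$ of $\mathcal X$. Put $K_2=K(3+4K_1)$. Fix $\alpha\le1$ with

$$
K_1\sqrt\alpha\le\tfrac14,\qquad LK_2\sqrt\alpha\le\tfrac12, \tag{6.1}
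$$

and fix $\Lambda>K_1/\sqrt\alpha$. We take $\eta$ large enough for Lemma 6.2, and impose two more lower bounds on it below. Constants denoted by $C$ may depend on $\alpha$.

Let $\Phi(u)\le v$ and $g=(g_x,g_y,g_\lambda)\in\partial\Phi(u)$. We abbreviate $c=c(x)$, $J=J(x)$ and $e=e(u)$, and put $\nu=\eta c$. Since $\lambda$ is interior to $D$, there are $\xi\in\partial f(x)$ and $x'\in\partial f^*(y)$ such that, with $d=x'-x$,

$$
g_x=2(\xi-y)+(I+\alpha H)e+J^T\nu,\qquad g_y=d+\alpha e,\qquad g_\lambda=c+\alpha Je . \tag{6.2}
$$

Let $M=\alpha^{-1}I+H$. By Lemma 6.2 and (6.1),

$$\tfrac{3}{4\alpha}I\preceq M\preceq\tfrac{5}{4\alpha}I .$$

Eliminating $e$ from (6.2) gives

$$
c=Jd+g',\qquad J^T\nu=2(y-\xi)+Md+g'', \tag{6.3}
$$

where $g'=g_\lambda-Jg_y$ and $g''=g_x-Mg_y$. Both have norm at most $C\|g\|$. Until Step 4, we assume that $\|g\|\le1$.

**Step 1: $\nu$ is bounded independently of $\eta$.** The first equation in (6.2) reads

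$$J^T(\nu/2)+\xi=y+\tfrac12\big(g_x-(I+\alpha H)e\big).$$

We have $G(x,\xi)=0$, so Lemma 6.1 applied to $(x,\xi,\nu/2)$ yields

$$
\|\nu\|\le2K\big(\tfrac32+\|y\|+\tfrac58\|e\|\big)\le K_2/\sqrt\alpha . \tag{6.4}
$$

**Step 2: small subgradients occur only near $\mathcal K$.** Since $y\in\partial f(x')$, monotonicity gives $\langle y-\xi,d\rangle\ge0$. Take the inner product of the second equation in (6.3) with $d$, and use $Jd=\nu/\eta-g'$. This gives

$$
\tfrac3{4\alpha}\|d\|^2\le\|\nu\|^2/\eta+\|\nu\|\|g'\|+\|g''\|\|d\| .
$$

Also $\|d\|\le\|g\|+\alpha\|e\|\le2$. With (6.4), we obtain

$$
\|d\|^2\le C(\eta^{-1}+\|g\|),\qquad\|c\|\le C\eta^{-1},\qquad\|e\|\le(\|g\|+\|d\|)/\alpha , \tag{6.5}
$$

where $C$ does not depend on $\eta$.

There is $\epsilon>0$, independent of $\eta$, such that $\|c\|,\|d\|,\|e\|\le\epsilon$ implies $(x',y)\in\mathcal N$. Otherwise, the bounds in Lemma 6.2 would give a convergent sequence of counterexamples with $c,d,e\to0$. The graph of $\partial f$ is closed, so its limit would be a KKT triple with $x\in\Omega$ and $(x,y)\notin\mathcal N$. This is impossible.

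Decrease $\epsilon$ so that $\epsilon\le1$ and $\kappa(1+L)\epsilon\le\frac1{11}$. By (6.5), there is $g_0\in(0,1]$ such that, for all sufficiently large $\eta$,

$$\|g\|\le g_0\quad\Longrightarrow\quad\|c\|,\|d\|,\|e\|\le\epsilon .$$

**Step 3: the linear estimate.** Suppose that $\|g\|\le g_0$, and let $t=\|c(x')\|$. Apply A1.4 at $(x',y)$. We obtain $(\hat x,\hat y)\in\operatorname{gph}\partial f$ with

$$c(\hat x)=0,\qquad\|x'-\hat x\|+\|y-\hat y\|\le\kappa t .$$

Put $p=\hat x-x$. Since $\kappa t\le\kappa(1+L)\epsilon\le1$, we have $\|p\|\le2$. Taylor's theorem gives $\|c+Jp\|\le\frac L2\|p\|^2$. Taking the inner product with $\nu$ and using (6.4) and (6.1),

$$
\eta\|c\|^2+\langle J^T\nu,p\rangle\le\tfrac L2\|\nu\|\|p\|^2\le\tfrac1{4\alpha}\|p\|^2 . \tag{6.6}
$$

We bound $\langle J^T\nu,p\rangle$ from below using (6.3). Monotonicity between $(\hat x,\hat y)$ and $(x,\xi)$ gives

$$\langle y-\xi,p\rangle\ge-\|y-\hat y\|\|p\| .$$

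Since $d=p+(x'-\hat x)$, we also have

$$\langle Md,p\rangle\ge\tfrac3{4\alpha}\|p\|^2-\tfrac2\alpha\|x'-\hat x\|\|p\| .$$

Substituting into (6.6) and applying Young's inequality,

$$
\eta\|c\|^2+\tfrac1{2\alpha}\|p\|^2\le\Big(\tfrac{2\kappa t}{\alpha}+\|g''\|\Big)\|p\|\le\tfrac1{4\alpha}\|p\|^2+\tfrac{8\kappa^2}{\alpha}t^2+2\alpha\|g''\|^2 .
$$

Because $\|d\|^2\le2\|p\|^2+2\kappa^2t^2$, it follows that

$$
\eta\|c\|^2+\tfrac1{8\alpha}\|d\|^2\le\tfrac{9\kappa^2}{\alpha}t^2+2\alpha\|g''\|^2 . \tag{6.7}
$$

It remains to control $t$. The first equation in (6.3) gives $c+Jd=2c-g'$. By Taylor's theorem, $t\le2\|c\|+\|g'\|+\frac L2\epsilon\|d\|$, and so

$$t^2\le12\|c\|^2+3\|g'\|^2+\tfrac34L^2\epsilon^2\|d\|^2 .$$

Our choice of $\epsilon$ ensures that $\frac{27}4(\kappa L\epsilon)^2\le\frac1{16}$. Thus, for $\eta\ge216\kappa^2/\alpha$, inequality (6.7) becomes

$$
\tfrac\eta2\|c\|^2+\tfrac1{16\alpha}\|d\|^2\le\tfrac{27\kappa^2}{\alpha}\|g'\|^2+2\alpha\|g''\|^2 .
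$$

Together with $e=(g_y-d)/\alpha$, this proves (4.1) when $\|g\|\le g_0$.

**Step 4: conclusion.** If $\|g\|>g_0$, then (4.1) follows from the bounds on $c$ and $e$ in Lemma 6.2 and from $d=g_y-\alpha e$. Finally, $x'=\operatorname{prox}_f(x'+y)$ and $\operatorname{prox}_f$ is nonexpansive. Hence

$$r(x,\lambda)\le\|c\|+\|d\|+\|d+e\|\le2C\|g\| .$$

This proves (a).

For (b), taking $g=0$ in (4.1) shows that a stationary point with $\Phi(u)\le v$ is a KKT triple. There $c$, $e$ and $G$ vanish, so $\Phi(u)=\phi(x)$. Conversely, a KKT triple with $\phi(x)\le v$ has $\|\lambda\|\le K_1<\Lambda$, so $\Phi(u)=\phi(x)$. Choosing $\xi=y$ and $x'=x$ in (6.2) shows that it is stationary.

For (c), problem $(P)$ has a global solution by A1.2. Each global solution has a multiplier, by A1.3 and the chain rule [20, Theorem 10.6]. So (b) gives $\inf\Phi\le\phi^*\le v$. The function $\Phi$ is coercive and lower semicontinuous, so it attains its infimum. By (b), every minimizer is a KKT triple with $\Phi(u)=\phi(x)\ge\phi^*$. Both assertions follow. ∎

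## 7. Convergence Analysis of Multiaffine ADMM

### 7.1. Proof of Theorem 4.2

The descent argument follows [12]; we give it in full to obtain the range $\rho>1$ and to control the level. Define

$$E(u,s)=\Phi(u)+\tfrac{\rho-1}{2}\|A(u)-s\|^2,\qquad E^k=E(u^k,s^k).$$

We claim that $z^k=u^k$, $w'^k=0$ and $w^k=s^k$ for all $k$. This holds at $k=0$. If it holds at $k$, then completing the square gives

$$
\mathcal L(u,s^k,z^k,w^k,w'^k)=E(u,s^k)+\tfrac\rho2\|u-u^k\|^2 . \tag{7.1}
$$

The right side is lower semicontinuous and coercive in $u$, so each block subproblem has a solution. The remaining updates give $z^{k+1}=u^{k+1}$, $w'^{k+1}=0$, and

$$
w^{k+1}=s^{k+1}=\frac{s^k+\rho A(u^{k+1})}{1+\rho}.
$$

This proves the claim.

Write $\Delta u=u^{k+1}-u^k$ and $\Delta s=s^{k+1}-s^k$. Then

$$
A(u^{k+1})-s^{k+1}=\tfrac1\rho\Delta s,\qquad A(u^{k+1})-s^k=\tfrac{1+\rho}{\rho}\Delta s . \tag{7.2}
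$$

The sweep over the blocks of $u$ does not increase (7.1). Combining this with (7.2),

$$
E^k-E^{k+1}\ge\tfrac\rho2\|\Delta u\|^2+\tfrac{(\rho-1)(\rho+2)}{2\rho}\|\Delta s\|^2 . \tag{7.3}
$$

Hence $\phi^*\le\Phi(u^k)\le E^k\le E^0=\Phi(u^0)\le v$. All iterates lie in a bounded set that does not depend on $u^0$.

Now write $E=\theta+S$, where $S(u,s)$ is a polynomial. Let $u^{k,j}$ be the point reached after updating block $j$. The optimality condition for that block is

$$0\in\partial\theta_j(u_j^{k+1})+\nabla_{u_j}S(u^{k,j},s^k)+\rho\,\Delta u_j .$$

The gradient $\nabla S$ is Lipschitz on bounded sets, and $\nabla_sE(u^{k+1},s^{k+1})=-\frac{\rho-1}{\rho}\Delta s$. Therefore

$$
\operatorname{dist}\big(0,\partial E(u^{k+1},s^{k+1})\big)\le C(\|\Delta u\|+\|\Delta s\|). \tag{7.4}
$$

By (7.2), the gradient of $E-\Phi$ at this point is $O(\|\Delta s\|)$. So there is $g^{k+1}\in\partial\Phi(u^{k+1})$ with

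$$
\|g^{k+1}\|^2\le C(\|\Delta u\|^2+\|\Delta s\|^2)\le C(E^k-E^{k+1}). \tag{7.5}
$$

Summing over $k$ and applying Theorem 4.1(a) proves the bound on $\sum_k r(x^k,\lambda^k)^2$.

In particular, $g^k\to0$. By (4.1), $A(u^k)\to0$, and then $s^k\to0$ by (7.2) and (7.3). By (4.1) and the closedness of $\operatorname{gph}\partial f$, each limit point $u^*$ is a KKT triple. Lower semicontinuity gives $\phi(x^*)=\Phi(u^*)\le\Phi(u^0)$. ∎

### 7.2. Proof of Theorem 4.3

The conjugate of a semialgebraic function is semialgebraic, so $\Phi$ and $E$ are semialgebraic. Take a subsequence with $(u^k,s^k)\to(u^*,0)$. By (5.1) and (7.4), $\limsup E^k\le E(u^*,0)$ along it. Lower semicontinuity then gives $E^k\to E(u^*,0)=\Phi(u^*)$. In view of (7.3) and (7.4), Lemma 5.2 shows that the whole sequence converges.

Suppose that (4.2) holds. By Theorem 4.1(a), for large $k$ there is a KKT pair $(\bar x^k,\bar\lambda^k)$ within distance $C\|g^k\|$ of $(x^k,\lambda^k)$. Complete it to a KKT triple $\bar u^k$. Since $y^k=e(u^k)-\nabla_x\ell(x^k,\lambda^k)$, inequality (4.1) gives

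$$\|u^k-\bar u^k\|\le C\|g^k\| .$$

Thus $\bar u^k\to u^*$. For large $k$, the multiplier $\bar\lambda^k$ is interior to $D$, so $\bar u^k$ is stationary for $\Phi$. Applying (5.1) in both directions shows that $\Phi(\bar u^k)\to\Phi(u^*)$. The K-Ł property then forces $\Phi(\bar u^k)\le\Phi(u^*)$ for large $k$. Applying (5.1) at $u^k$,

$$\Phi(u^k)\le\Phi(\bar u^k)+C\|g^k\|^2\le\Phi(u^*)+C\|g^k\|^2 .$$

With (7.2), (7.3) and (7.5), this yields

$$0\le E^k-\Phi(u^*)\le C(E^{k-1}-E^k).$$

So $E^k-\Phi(u^*)$ decreases geometrically. By (7.3), the steps $\|u^{k+1}-u^k\|$ are bounded by a geometric sequence, and summing them proves R-linear convergence. ∎

### 7.3. Proof of Theorem 4.4

Write $\Pi=\operatorname{prox}_f$. This map is Lipschitz and semialgebraic.

(a) Lemma 5.1(b), applied to $c\circ\Pi$, gives (4.4) and hence A1.4 for almost every $b$.

For A1.3, partition the semialgebraic set $\operatorname{dom}f$ into finitely many smooth manifolds [4]. By Sard's theorem, almost every $b$ is a regular value of the restriction of $c$ to each of them. Suppose that $c(x)=b$ and $-J(x)^T\lambda\in N_{\operatorname{dom}f}(x)$. Then $J(x)^T\lambda$ is orthogonal to the tangent space of the manifold through $x$. Since $J(x)$ maps that tangent space onto $\mathbb R^m$, we get $\lambda=0$.

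(b) This is a Sard-type argument of the kind used in [9]. Consider

$$\Psi(p,\lambda)=\big(\nabla_x\ell(\Pi p,\lambda)+p-\Pi p,\ c(\Pi p)\big),$$

a locally Lipschitz semialgebraic map from $\mathbb R^{N+m}$ to itself. It is $C^1$ on an open set whose complement is null, and it maps that complement to a null set. By Sard's theorem, for almost every $(a,b)$ it is a local $C^1$ diffeomorphism at every point of $\Psi^{-1}(a,b)$.

Let $(x^*,\lambda^*)$ be a KKT pair of the perturbed problem, and let $r$ denote the residual of that problem. For $(x,\lambda)$ nearby, put $p=x-\nabla_x\ell(x,\lambda)+a$, and define $p^*$ in the same way. Then $\Pi p^*=x^*$, $\Psi(p^*,\lambda^*)=(a,b)$ and $\|x-\Pi p\|\le r(x,\lambda)$. Moreover,

$$\Psi(p,\lambda)-(a,b)=\big(\nabla_x\ell(\Pi p,\lambda)-\nabla_x\ell(x,\lambda)+x-\Pi p,\ c(\Pi p)-b\big)=O(r(x,\lambda)).$$

Hence $\|p-p^*\|+\|\lambda-\lambda^*\|=O(r)$. Also $\|x-x^*\|\le r+\|p-p^*\|$, which proves (4.2).

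(c) Here $\Pi$ is piecewise affine [20, Proposition 12.30]. Apply Lemma 5.1(a) to $c\circ\Pi$ and to the map $(x,\lambda)\mapsto\big(c(x),\,x-\Pi(x-\nabla_x\ell(x,\lambda))\big)$. ∎

### 7.4. Proof of Corollary 4.5

The new constraint map is $\tilde c=c(x)-b-x_{n+1}$. If $h$ is $L_h$-Lipschitz, then

$$\phi(x)+h(x_{n+1})+\tfrac12\|\tilde c\|^2\ge\phi(x)+h(c(x))-L_h\|b\|-L_h\|\tilde c\|+\tfrac12\|\tilde c\|^2 .$$

This gives A1.2. Theorem 4.4(a) gives A1.3 and A1.4 for almost every $b$. Every $x^0\in\operatorname{dom}f$ extends to a feasible point, so (4.3) and Theorem 4.3 apply. The KKT conditions of the new problem are the stated inclusions. ∎

## References

[1] F. Atenas and M. Solodov, Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity, arXiv:2611.35197.

[2] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013).

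[3] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[4] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* 18 (2007).

[5] Y. Chao, M. Ciebielski, J. Etesami and M. Khadiv, Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem, arXiv:2603.11919.

[6] C. Chen, B. He, Y. Ye and X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Math. Program.* 155 (2016).

[7] G. Di Pillo and L. Grippo, A new class of augmented Lagrangians in nonlinear programming, *SIAM J. Control Optim.* 17 (1979).

[8] G. Di Pillo and S. Lucidi, An augmented Lagrangian function with improved exactness properties, *SIAM J. Optim.* 12 (2002).

[9] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016).

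[10] E. H. Fukuda and B. F. Lourenço, Exact augmented Lagrangian functions for nonlinear semidefinite programming, *Comput. Optim. Appl.* 71 (2018).

[11] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.* 53 (1992).

[12] W. Gao, D. Goldfarb and F. E. Curtis, ADMM for multiaffine constrained optimization, arXiv:1802.09592.

[13] Q. Han, C. Li, Z. Lin, C. Chen, Q. Deng, D. Ge, H. Liu and Y. Ye, A low-rank ADMM splitting approach for semidefinite programming, arXiv:2403.09133.

[14] L. T. K. Hien and D. Papadimitriou, Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints, arXiv:2201.07657.

[15] A. D. Ioffe, A Sard theorem for tame set-valued mappings, *J. Math. Anal. Appl.* 335 (2007).

[16] H. Lin, J. Yang, S. Chen and S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172.

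[17] S. M. Robinson, Stability theory for systems of inequalities, Part II, *SIAM J. Numer. Anal.* 13 (1976).

[18] J. Zowe and S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, *Appl. Math. Optim.* 5 (1979).

[19] S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Stud.* 14 (1981).

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[21] K. Sun and X. A. Sun, Dual descent ALM and ADMM, arXiv:2109.13214.

[22] Y. Wang, W. Yin and J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, *J. Sci. Comput.* 78 (2019).

[23] J. Zhang and Z.-Q. Luo, A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization, *SIAM J. Optim.* 30 (2020).

## Appendix A. Proofs of Technical Lemmas

### A.1. Proof of Lemma 6.1

This adapts the classical proof that Robinson's condition bounds the multipliers [17, 18]. Suppose that the lemma fails. Then there are $x_k\in\mathcal X$, $y_k$ and $\lambda_k$ with $c(x_k)\to0$ and

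$$t_k:=\|\lambda_k\|>k\big(1+\|J(x_k)^T\lambda_k+y_k\|+G(x_k,y_k)\big).$$

Pass to a subsequence with $x_k\to\bar x\in\Omega$ and $\lambda_k/t_k\to\bar\lambda$, where $\|\bar\lambda\|=1$. Then $y_k/t_k\to-J(\bar x)^T\bar\lambda$ and $G(x_k,y_k)/t_k\to0$.

For each $x\in\operatorname{dom}f$, the definition of $f^*$ gives

$$\langle y_k,x-x_k\rangle\le f(x)-f(x_k)+G(x_k,y_k).$$

The function $f$ is bounded below on $\mathcal X$. Dividing by $t_k$ and taking limits shows that $-J(\bar x)^T\bar\lambda\in N_{\operatorname{dom}f}(\bar x)$. This contradicts A1.3. ∎

### A.2. Proof of Proposition 4.6

Take $F=0$, $c(x)=x$ and $f(x)=|x|^{1+\gamma}/(1+\gamma)$. With $\beta=1+1/\gamma>2$, we have $f^*(y)=|y|^\beta/\beta$. The only KKT triple is the origin, and $\phi^*=0$. Assumption 2 and A1.1–A1.3 are immediate. On $\operatorname{gph}\partial f$ we have $|y|=|x|^\gamma$, so the Hölder version of A1.4 holds with $(\hat x,\hat y)=(0,0)$.

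For small $y>0$, the point $u=(y^{\beta-1},y,-y)$ has $G=0$ and $e=0$. Hence

$$\Phi(u)=-\frac{y^\beta}{\beta}+\frac\eta2\,y^{2\beta-2}.$$

Since $2\beta-2>\beta$, this is negative for all sufficiently small $y>0$, whatever the weights are. ∎
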